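# Distributed Stochastic Optimization in a Markov Environment: Achievable Regions and Uncomputable Convergence Time Without State Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** Several users, each of which sees and remembers one component of an uncontrolled random state, choose actions to minimize a time average cost under time average constraints. For i.i.d. states, the optimum is given by a finite linear program (LP). We determine what replaces this LP when the state is a known, stationary, finite Markov chain and all data are rational. If the users share randomness but receive no feedback, the achievable regions are exactly the upward closures of the closed convex hulls of bounded computable sequences of rational vectors. With suitable finite action sets and costs, all these regions arise from two users and one fixed chain whose states are independent at lag two. Hence no algorithm approximates the optimal cost. Moreover, in one fixed system, the time that any policy needs to come within $\epsilon$ of the optimum eventually exceeds every computable function of $1/\epsilon$. If the state is fed back with a finite delay $D$, the problem is again an LP. However, even for two users with binary actions, it is undecidable whether the optimal cost is zero for every finite $D$ or nearly $1/2$ for all large $D$. Both kinds of inapproximability disappear under a one-step minorization condition.

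## I. Introduction

Scheduling, power control and sensing problems often ask for the smallest time average cost that is compatible with a set of time average constraints. A central controller that sees the state can solve them with the Drift-Plus-Penalty (DPP) method. It is largely unaffected by dependence across time, since its optimum depends only on the stationary distribution of the state [1].

In the distributed version, each user sees only its own part of the state. For i.i.d. states, Neely [2] showed that the optimum is the value of a finite LP over pure strategies, and that common randomness suffices to attain it. Bharath and Vaishali [3] identified two assumptions of [2] that should be removed: identical distribution and independence. They addressed the first, giving Probably Approximately Correct (PAC) waiting times for a DPP algorithm with delayed feedback. This paper concerns the second. We ask what can be achieved when the states are dependent, and how long it takes.

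Earlier hardness results do not answer this question. Static team problems are NP-hard [4], and finite horizon decentralized control is NEXP-complete [5], but both are decidable. Average reward problems with partial observations cannot be approximated [6]. That proof needs actions that drive the state, and for a controller without observations, ergodicity restores approximability [7]. Likewise, the finite-state verifiers of [10] react to the answers of two provers over many rounds.

The closest results that we know are those of Berwanger and van den Bogaard [8] and Yin [9]. They show that it is undecidable whether decentralized observers of a finite-state system can decide correctly on *every* input. An offending input may be extremely unlikely, so these results give no gap in expected cost. We obtain a constant gap and a complete characterization, for a state that ignores the actions and forgets its past in two slots. In form, our results resemble the uncomputability of entangled games [11] and the characterization of entropies in [12], but the proofs use neither.

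### A. Main Contribution of the Paper

Throughout, the state is a known, stationary, finite Markov chain, all data are rational, and the users may remember their own observations.

1. We characterize the regions that are achievable without feedback. They are the *enumerable* regions of Definition 3, and one fixed two-user chain, independent at lag two, produces all of them (Theorem 1).
2. We deduce that the optimal cost without feedback cannot be approximated. We also obtain one system with no computable bound on its convergence time or PAC waiting time. This lower bound applies to all policies, whatever their computational power (Corollary 1).
3. With state feedback of finite delay $D$, the optimum is computable for each $D$. We show that its limit for large $D$ cannot be approximated, and that the delay at which performance collapses has no computable bound (Theorem 2).
4. If every row of the transition matrix dominates a positive multiple of the stationary distribution, then strategies with a finite window are exponentially close to optimal, for every delay at least as long as the window (Theorem 3).

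The proof of Theorem 1 treats the observed past as an arbitrarily long random question. It combines linearity testing [13] and the quadratic test of [14] with Demeyer's theorem on equations over $\mathbb F_2[s]$ [16]. The link is that a delay of one slot acts as multiplication by $s$. The device of hiding a question among independent ones comes from two-prover proof systems [15]. Here it has to be carried out by a stationary chain that mixes in two slots.

Sec. II states the problem. Sec. III treats the case without feedback, and Sec. IV treats delayed feedback. Sec. V concludes. The known results that we use are stated in Appendix A.

**Notation:** Inequalities between vectors hold coordinatewise, $\mathbf 1$ is the all-ones vector, and $\mathbb N=\{0,1,\ldots\}$. We write $\omega(a{:}b)$ for $(\omega(a),\ldots,\omega(b))$, and $\mathbb I\{\cdot\}$ for an indicator.

## II. Motivation and Problem Statement

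Consider two sensors placed along a road. In each slot a vehicle passes sensor 1 with probability $1/2$, independently of other slots, and it passes sensor 2 one slot later. The utility is $1$ if exactly one sensor transmits and that sensor currently sees a vehicle. The two current observations are independent, and rules based on them earn at most $1/2$. If sensor 1 remembers one slot, it knows what sensor 2 sees, and the pair earns $3/4$. Thus the memory of a user matters, even though states two slots apart are independent.

In general, there are $N$ users. In slot $t\in\mathbb N$, user $i$ observes $\omega_i(t)\in\Omega_i$ and chooses $\alpha_i(t)\in\mathcal A_i$, where both sets are finite. This results in a cost $p_0(t)$ and penalties $p_1(t),\ldots,p_K(t)$. Here $p_k(t)=p_k(\alpha(t),\omega(t))$ for given functions with rational values. Let $\mathbf p(t)=(p_0(t),\ldots,p_K(t))$.

**Assumption 1:** The state $\omega(t)$ is an irreducible Markov chain on a set $\Omega\subseteq\Omega_1\times\cdots\times\Omega_N$, unaffected by the actions. Its transition matrix $P$ is rational and known to the users, and $\omega(0)$ has the stationary distribution $\pi$.

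The chain is *one-dependent* if every row of $P^2$ equals $\pi$. In that case the past up to slot $t$ is independent of the future from slot $t+2$ on. In particular, the $\beta_1$ mixing coefficient of [3], applied to the states, vanishes at every lag greater than one.

Let $U$ be common randomness, independent of the states. A *policy with delay* $D\in\{1,2,\ldots,\infty\}$ has the form

$$\alpha_i(t)=f_{i,t}\big(\omega_i(0{:}t),\,Y_c(t)\big),\qquad Y_c(t)=\big(U,\ \omega(0{:}t-D)\big),$$

for arbitrary measurable maps $f_{i,t}$. The case $D=\infty$ means that there is no feedback, so $Y_c(t)=U$.

The definition in [2], [3] has $\omega_i(t)$ in place of $\omega_i(0{:}t)$. For i.i.d. states this makes no difference to the optimum. For dependent states it does, as the example shows, and a user needs no communication to store its own observations.

**Definition 1:** The *achievable region* $\mathcal R(D)$ is the set of $\mathbf c\in\mathbb R^{K+1}$ for which some policy with delay $D$ satisfies

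$$\limsup_{t\to\infty}\frac1t\sum_{\tau=0}^{t-1}\mathbb E\,p_k(\tau)\le c_k,\qquad k=0,\ldots,K.$$

The problem $\mathbf{P_0}$ of [3] is to minimize $c_0$ over this region for given $c_1,\ldots,c_K$. When $K=0$, we write $J(D)$ for the optimal cost.

**Definition 2:** A *window-$L$ strategy* is a tuple of deterministic rules that map $\omega_i(t-L+1{:}t)$ to $\alpha_i(t)$. Its *cost vector* is $\mathbb E\,\mathbf p(t)$. Let $\mathcal W_L$ be the convex hull of these finitely many vectors, plus $\mathbb R_+^{K+1}$.

The sets $\mathcal W_L$ increase with $L$. The set $\mathcal W_1$ corresponds to the LP of [2].

**Definition 3:** A region is *enumerable* if it equals

$$\overline{\mathrm{conv}}\{\mathbf e(0),\mathbf e(1),\ldots\}+\mathbb R_+^{K+1}\tag{1}$$

for some bounded computable sequence $\mathbf e(n)\in\mathbb Q^{K+1}$.

## III. Characterization and Main Results

### A. The Regions Achievable Without Feedback

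We begin with what remains of the LP description.

**Lemma 1:** Under Assumption 1, the following hold.

(a) Every policy without feedback has $\mathbb E\,\mathbf p(t)\in\mathcal W_{t+1}$. The region $\mathcal R(\infty)$ is the closure of $\bigcup_L\mathcal W_L$, and it is enumerable.

(b) For finite $D$, consider the finitely many tuples of deterministic rules that map $(\omega(t-D),\omega_i(t-D+1{:}t))$ to $\alpha_i(t)$. The region $\mathcal R(D)$ is the convex hull of their cost vectors, plus $\mathbb R_+^{K+1}$.

*Proof:* See Appendix B. $\blacksquare$

Our main theorem says that enumerability is the only restriction on $\mathcal R(\infty)$.

**Theorem 1:** There is a fixed one-dependent chain for two users, satisfying Assumption 1, with the following property. For every $K\ge0$ and every enumerable region $\mathcal R\subseteq\mathbb R^{K+1}$, there are finite action sets and rational-valued functions $p_0,\ldots,p_K$ such that

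$$\mathcal R(\infty)=\mathcal R.$$

For each fixed $K$, they can be computed from a program for $\mathbf e$ and a bound on its values. If every $\mathbf e(n)$ lies in $[0,1]^{K+1}$, the functions take values in $[0,M+2]$, where $M=3\cdot10^7$.

For i.i.d. states, the tradeoff between a cost and a penalty is piecewise linear with rational corners. By Theorem 1, with one-dependent states it can be a circular arc, or a curve that no algorithm can plot.

To state the consequences, let $K=0$. Let $T(\epsilon)$ be the least $t\ge1$ for which some policy without feedback has

$$\frac1t\sum_{\tau=0}^{t-1}\mathbb E\,p_0(\tau)\le J(\infty)+\epsilon .$$

**Corollary 1:** Consider two users, one-dependent states, $K=0$ and no feedback. Parts (a)–(c) hold on the fixed chain of Theorem 1.

(a) The possible optimal costs are exactly the infima of bounded computable sequences of rationals.

(b) No algorithm distinguishes $J(\infty)=0$ from $J(\infty)=1$ for costs with values in $[0,M+2]$.

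(c) There is one system, with costs in $[0,M+2]$, such that for every computable $b:\mathbb N\to\mathbb N$,

$$T(1/m)>b(m)\quad\text{for all sufficiently large }m.$$

In this system, the PAC guarantee

$$\Pr\Big\{\frac1t\sum_{\tau=0}^{t-1}p_0(\tau)\le J(\infty)+\epsilon\Big\}\ge1-\epsilon$$

requires $t\ge T((M+3)\epsilon)$.

(d) Fix a rational $\epsilon\in(0,1)$. If the chain is part of the input, no algorithm distinguishes $J(\infty)=0$ from $J(\infty)\ge1-\epsilon$ for costs with values in $\{0,1\}$.

*Proof:* See Appendix F. $\blacksquare$

Asymptotic optimality is still possible when $K=0$: in slot $t$, use a best window-$(t+1)$ strategy. Part (c) shows that such a guarantee cannot come with a computable rate.

### B. The Universal Chain

The construction needs variables that the cost can read but that neither user sees. We first show how to place them in the state. The mask below is of the inner product type [18], and its analysis uses the tensorization of maximal correlation [17].

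Let $Z(t)$, $t\in\mathbb Z$, be i.i.d. on a finite set $\mathcal Z$, with positive rational probabilities. Put $\zeta(t)=(Z(t-1),Z(t))$, and let $o_1(t),o_2(t)$ be fixed functions of $\zeta(t)$. Choose a prime $Q\ge\max\{|\mathcal Z|^2,5\}$, and identify $\mathcal Z^2$ with a subset of $\mathbb F_Q$. Draw $\lambda_1,\lambda_2,\lambda_3\in\mathbb F_Q$ uniformly and independently in each slot, and set

$$v_1(t)=(\lambda_1,\lambda_3),\qquad v_2(t)=\big(\lambda_2,\ \zeta(t)-\lambda_3-\lambda_1\lambda_2\big),\qquad \omega_i(t)=\big(o_i(t),v_i(t)\big).\tag{2}$$

Let $\Pr'$ be the law under which all the $v_i(t)$ are replaced by uniform variables that are independent of each other and of the sequence $Z$.

**Lemma 2:** The process (2) is a one-dependent chain satisfying Assumption 1, and $\omega(t)$ determines $\zeta(t)$. For $i=1,2$, let $A_i$ be a function of $Z$ and of finitely many $v_i(t)$, with values in a common finite set. Then $(Z,A_i)$ has the same law under $\Pr$ and $\Pr'$, and

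$$\Pr\{A_1\ne A_2\}\ge(1-Q^{-1/2})\,{\Pr}'\{A_1\ne A_2\}.$$

*Proof:* See Appendix C. $\blacksquare$

Let $\mathbb V=\mathbb F_2^{\mathbb N}$, with coordinatewise sum and product, and let $(Sx)_n=x_{n+1}$. A *seed* is a tuple $\xi=(x,x',y,y',z,z')\in\mathbb V^6$. It determines ten *queries*:

$$\begin{aligned}
\phi_1&=(x,y,z), & \phi_2&=(x',y,z), & \phi_3&=(x+x',y,z),\\
\phi_4&=(x,y',z), & \phi_5&=(x,y+y',z), & \phi_6&=(y,x,z),\\
\phi_7&=(Sx,y,z), & \phi_8&=(x,Sy,z), & \phi_9&=(x+x'z,y,z),\\
\phi_{10}&=(x,y,z').
\end{aligned}$$

For a uniform seed, each query is uniform on $\mathbb V^3$.

Now take

$$Z(t)=\big(X^0(t),\ldots,X^{10}(t),\,g_t,\,h_t\big),$$

with independent uniform entries. Here $X^i(t)\in\mathbb F_2^6$, $g_t$ is a permutation of $\{0,\ldots,10\}$, and $h_t$ is a permutation of $\{1,\ldots,10\}$.

Looking back from slot $t$, we have eleven independent seeds $\xi^i=(X^i(t),X^i(t-1),\ldots)$. For $j=1,\ldots,10$, put $\eta^j=\phi_j(\xi^j)$. Then $\eta^j=(Y^j(t),Y^j(t-1),\ldots)$, where $Y^j(t)$ is a fixed function of $X^j(t)$ and $X^j(t-1)$. Define

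$$o_1(t)=\Big(\big(X^{g_t(i)}(t)\big)_{i=0}^{10},\ g_{t-1}^{-1}g_t\Big),\qquad o_2(t)=\Big(\big(Y^{h_t(j)}(t)\big)_{j=1}^{10},\ h_{t-1}^{-1}h_t\Big).$$

Together with (2) and the least admissible $Q$, this is the chain of Theorem 1.

By multiplying the observed increments, user 1 obtains $g_\tau^{-1}g_t$. It can therefore sort each earlier observation into the order of slot $t$. Its past values of $o_1$ amount to initial segments of the shuffled seeds $(\xi^{g_t(i)})_i$, together with increments that are independent of $g_t$ and of the seeds. In the same way, user 2 holds the shuffled queries $(\eta^{h_t(j)})_j$. Thus the permutations are redrawn in every slot, and yet each user's whole history is subject to a single unknown shuffle.

Let $\Lambda$ be a finite set of *labels*. An action of user 1 gives ten labels for each of its eleven list positions. An action of user 2 gives one label for each of its ten positions. Undoing the shuffles, define:

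- $a^i=(a^i_1,\ldots,a^i_{10})$, the answer of user 1 at position $g_t^{-1}(i)$;
- $b^j$, the answer of user 2 at position $h_t^{-1}(j)$.

A *mismatch* occurs if $a^j_j\ne b^j$ for some $j\in\{1,\ldots,10\}$. A function on $\mathbb V^3$ is *local* if it depends on finitely many coordinates.

**Lemma 3:** Suppose that a window-$L$ strategy has mismatch probability $\delta'$ under $\Pr'$. Then there is a local function $f:\mathbb V^3\to\Lambda$ with

$${\Pr}'\big\{a^0_j\ne f(\phi_j(\xi^0))\text{ for some }j\big\}\le480\,\delta'.$$

*Proof:* See Appendix D. $\blacksquare$

The constant depends on neither $L$ nor $\Lambda$. So the users are committed to one function $f$, which we can test at ten related points.

### C. The Cost and Penalty Functions

Fix a region (1). After a rational affine rescaling, assume that $\mathbf e(n)\in[0,1]^{K+1}$. Replace the sequence by a list of all upward roundings of its terms to multiples of $2^{-\ell}$, for all $\ell\ge1$. This leaves (1) unchanged. We may therefore assume that $2^{\ell(n)}\mathbf e(n)$ is an integer vector, for a computable $\ell(n)\ge1$.

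For $A=\sum_iA_is^i\in\mathbb F_2[s]$, let $\mathrm{val}(A)$ be the integer $\sum_iA_i2^i$. Consider the tuples $(R,E,E',O_0,\ldots,O_K)$ of polynomials that satisfy, with $n=\mathrm{val}(R)$ and $\ell=\ell(n)$,

$$\deg E<\ell,\qquad E+E'=1+s+\cdots+s^{\ell-1},\qquad O_k=\mathbb I\{\mathrm{val}(E)<2^{\ell}e_k(n)\}\ \text{ for all }k.\tag{3}$$

The polynomial $R$ selects a term of the sequence. If the $\ell$ coefficients of $E$ are uniform, then $O_k=1$ with probability $e_k(n)$.

The relation (3) is decidable. By Fact 1, it is the projection of the solution set of a finite system $\mathcal S$ of polynomial equations over $\mathbb F_2[s]$. By introducing unknowns for intermediate results, we may assume that each equation has one of the forms

$$A+B=C,\qquad AB=C,\qquad A=1,\qquad A=s.$$

For fixed $K$, this step is effective. Add to (3) an argument that encodes a program for $(\mathbf e,\ell)$. The enlarged relation is recursively enumerable, so Fact 1 needs to be applied only once. Further equations then fix the value of the new argument.

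A label is a pair $(u,w)$. The vector $u$ has one bit $u[A]$ for each unknown $A$ of $\mathcal S$. The vector $w$ has one bit $w[\mu]$ for each product equation $\mu$. Ten labels $(u_j,w_j)$ *pass the test* for the seed $\xi$ if all of the following hold.

- **(T1)** $u_3=u_1+u_2$, $\;u_4=u_1$, $\;w_3=w_1+w_2$, and $w_5=w_1+w_4$.
- **(T2)** For each equation of $\mathcal S$:
  - $A+B=C$ requires $u_1[A]+u_1[B]=u_1[C]$;
  - $A=1$ requires $u_1[A]=x_0$, and $A=s$ requires $u_1[A]=x_1$;
  - a product equation $\mu$, reading $AB=C$, requires $u_1[A]\,u_6[B]+u_1[C]\,y_0=w_7[\mu]+w_8[\mu]$.
- **(T3)** $u_9[E]=u_3[E]$ and $u_9[E']=u_1[E']$.
- **(T4)** $u_{10}[R]=u_1[R]$.

To test a function $f$, draw a uniform seed and take $(u_j,w_j)=f(\phi_j(\xi))$. Inside expectations and costs, bits are read as the real numbers $0$ and $1$.

**Lemma 4:**

(a) For every $n$, some local $f$ always passes the test and has $2\,\mathbb E\,u_1[O_k]=e_k(n)$ for all $k$.

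(b) If a local $f$ fails with probability $\delta$, then there is an $n$ such that $2\,\mathbb E\,u_1[O_k]\ge e_k(n)-21000\,\delta$ for all $k$.

*Proof:* See Appendix E. $\blacksquare$

*Proof of Theorem 1:* Let $\mathcal F$ be the event that a mismatch occurs or that $a^0$ fails the test for $\xi^0$. Writing $a^0_1=(u_1,w_1)$, define

$$p_k=2\,u_1[O_k]+M\,\mathbb I\{\mathcal F\},\qquad k=0,\ldots,K.$$

Besides the actions, this reads only $g_t$, $h_t$ and the bits $x_0,x_1,y_0$ of $\xi^0$. These are contained in $\zeta(t)$, so $p_k$ is a function of $(\alpha(t),\omega(t))$.

Fix $n$, and take $f$ from Lemma 4(a). Let user 1 apply $f$ to the ten queries of each seed in its list, and let user 2 apply $f$ to each query in its list. Since $f$ is local, this is a finite window strategy. The event $\mathcal F$ never occurs, and the cost vector is $\mathbf e(n)$.

Conversely, take any finite window strategy, and let $\delta=\Pr\{\mathcal F\}$. Since $Q\ge5$, Lemma 2 bounds the mismatch probability under $\Pr'$ by $2\delta$. It also shows that $(\xi^0,a^0)$ has the same law under $\Pr$ and $\Pr'$. By Lemma 3, there is a local $f$ whose ten values differ from $a^0$ with probability at most $960\delta$. This $f$ fails the test with probability at most $961\delta$. By Lemma 4(b), for some $n$ and all $k$,

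$$\mathbb E\,p_k\ \ge\ e_k(n)-21000\cdot961\,\delta-2\cdot960\,\delta+M\delta\ \ge\ e_k(n).$$

Thus every $\mathbf e(n)$ is a cost vector, and every cost vector dominates some $\mathbf e(n)$. Lemma 1(a) gives $\mathcal R(\infty)=\mathcal R$. $\blacksquare$

## IV. The Effect of Delayed Common Information

### A. No Computable Threshold on the Delay

By Lemma 1(b), feedback with any finite delay makes the optimum computable. For a one-dependent chain and $D\ge2$, the feedback is independent of the current state. One might expect a contraction argument, such as the one behind the condition $D<(\log3)/\kappa$ in [3], to show that its value settles quickly as $D$ grows. The next theorem rules this out.

**Theorem 2:** Given a Turing machine $\mathsf M$ and a rational $\epsilon\in(0,1/2)$, one can construct a one-dependent system satisfying Assumption 1, with two users, binary actions, $K=0$ and $p_0\in\{0,1\}$, such that the following hold.

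(a) If $\mathsf M$, started on a blank tape, does not halt or visits more than $2D+1$ cells, then $J(D)=0$. Here $D$ is any finite delay.

(b) If $\mathsf M$ halts, then $J(D)\ge\frac12-\epsilon$ for all sufficiently large $D$.

(c) In either case, $J(\infty)\ge\frac12-\epsilon$.

*Proof:* See Appendix G. $\blacksquare$

As in [8], the two users observe words that differ by local rewriting. We accumulate the effect of all past rewritings in one hidden bit. An obstruction of arbitrarily small probability then occurs many times in a long window, and produces a constant gap.

The function $J(D)$ is nondecreasing, and Theorem 2 has three consequences.

- No algorithm approximates $\lim_{D\to\infty}J(D)$, for costs in $\{0,1\}$, to within a fixed error below $1/4$.
- No computable function of the system bounds the least $D$ with $J(D)>0$, among systems that have such a finite $D$. Otherwise, solving one LP would decide whether $\mathsf M$ halts.
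- The limit of $J(D)$ can differ from $J(\infty)$. Arbitrarily old common information can retain its full value.

### B. Chains With a One-Step Minorization

A one-dependent chain regenerates completely in two slots. It turns out that even a small chance of regenerating in a single slot is much more useful.

**Assumption 2:** For some $\gamma\in(0,1]$, we have $P(\omega,\omega')\ge\gamma\,\pi(\omega')$ for all $\omega,\omega'\in\Omega$.

This holds with $\gamma=e^{-\kappa}$ if the likelihood ratios between rows of $P$ are at most $e^{\kappa}$. That is the type of bound in Assumption 4 of [3], imposed here on the states.

**Theorem 3:** Let Assumptions 1 and 2 hold, with any number of users, and let $\Delta=\max_k(\max p_k-\min p_k)$. For every integer $L\ge1$ and every $D$ with $L\le D\le\infty$,

$$\mathcal W_L\ \subseteq\ \mathcal R(D)\ \subseteq\ \mathcal W_L-\Delta(1-\gamma)^L\,\mathbf 1 .$$

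*Proof:* See Appendix H. $\blacksquare$

The case $\gamma=1$, $L=1$ is the characterization in [2]. In general, let $0<\epsilon<\Delta$, $L=\lceil\gamma^{-1}\ln(2\Delta/\epsilon)\rceil$ and $D\ge L$. For any $\mathbf c\in\mathcal R(D)$, some mixture of window-$L$ strategies has cost vector at most $\mathbf c+(\epsilon/2)\mathbf 1$. Using it as soon as the window is full gives expected time averages at most $\mathbf c+\epsilon\mathbf 1$ for all $t\ge2L\Delta/\epsilon$.

## V. Concluding Remarks

Without feedback, the achievable regions of distributed stochastic optimization with finite rational Markov states are exactly the enumerable ones. Two users and one-dependent states already produce all of them. Consequently, fast mixing of the states cannot by itself give a computable waiting time relative to the optimum over policies with memory. Nor can it give a computable delay beyond which the optimum has settled. Feedback with a specified finite delay makes the region computable, and a one-step minorization makes it approximable.

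The universal chain is very large, its costs are designed for the proof, and the action sets grow with the target region. We make no claim about particular channel models. We leave open whether the optimum without feedback is uncomputable for two users with binary actions, and which regions occur as $\bigcap_{D<\infty}\mathcal R(D)$.

## Appendix A: Known Results

**Fact 1** (Demeyer [16]). Let $\mathbb F$ be a finite field, and let $\mathcal T\subseteq\mathbb F[s]^k$ be recursively enumerable. There is a polynomial $\Pi$ with coefficients in $\mathbb F[s]$ such that $\mathbf a\in\mathcal T$ if and only if $\Pi(\mathbf a,\mathbf b)=0$ for some tuple $\mathbf b$ over $\mathbb F[s]$.

**Fact 2** (linearity test [13]; see [20, Ch. 2]). Let $\psi$ be a map between finite abelian groups, and let $\rho=\Pr\{\psi(x+x')\ne\psi(x)+\psi(x')\}$ for independent uniform $x,x'$. Then $\psi$ differs from some homomorphism on at most a fraction $6\rho$ of its domain. (The usual statement gives $2\rho$ when $\rho<1/6$. The remaining case is trivial.)

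**Fact 3** (Efron–Stein inequality; see [21, Ch. 3]). Let $F$ be a square integrable function of independent variables, and let $\mathbb E_i$ average over the $i$th variable. Then $\mathbb E|F-\mathbb EF|^2\le\sum_i\mathbb E|F-\mathbb E_iF|^2$. Summing over coordinates extends this to vector-valued $F$.

**Fact 4** (parallel repetition [22], in the form of [23]). Suppose that a finite two-prover one-round game with answer sets $\mathcal A_1,\mathcal A_2$ has value at most $1-\delta$. Then the probability of winning all of $k$ independent copies, played in parallel, is at most $(1-\delta^3/6000)^{k/\log_2(|\mathcal A_1||\mathcal A_2|)}$.

**Fact 5** (Chaitin [24]). There is a number $\Theta\in(0,1)$ that is the limit of an increasing computable sequence of rationals, and whose first $n$ binary digits have prefix-free Kolmogorov complexity at least $n-O(1)$ for all $n$.

## Appendix B: Proof of Lemma 1

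(a) Given $U$, the decision in slot $t$ is a window-$(t+1)$ strategy. Hence $\mathbb E\,\mathbf p(t)\in\mathcal W_{t+1}$.

The closure $\mathcal W$ of $\bigcup_L\mathcal W_L$ is closed, convex and upward closed. It therefore contains all expected time averages, their coordinatewise upper limit, and every larger vector. So $\mathcal R(\infty)\subseteq\mathcal W$.

Conversely, given $\mathbf c\in\mathcal W$, choose $\mathbf c^{(L)}\in\mathcal W_L$ converging to $\mathbf c$. In slot $t$, use $U$ to draw a window-$(t+1)$ strategy so that the mean cost vector is at most $\mathbf c^{(t+1)}$. This achieves $\mathbf c$.

Finally, the cost vectors of all finite window strategies form a bounded computable sequence of rational vectors. The set (1) built from them is closed, and it equals $\mathcal W$.

(b) Let $t\ge D$. Given $\omega(t-D)$, the earlier states are independent of the later ones. They can therefore be generated from $\omega(t-D)$ and additional common randomness, without changing any joint law. Conditioning on all the common randomness shows that $\mathbb E\,\mathbf p(t)$ is a convex combination of the stated cost vectors. Conversely, any such combination can be used in every slot $t\ge D$. $\blacksquare$

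## Appendix C: Proof of Lemma 2

The pair $(v_1(t),v_2(t))$ determines $\lambda_1,\lambda_2,\lambda_3$ and $\zeta(t)$. So $\omega(t)$ is in bijection with $(Z(t-1),Z(t),\lambda_1,\lambda_2,\lambda_3)$. This is a stationary one-dependent Markov chain with rational transitions. It is irreducible because $P^2$ is positive.

Condition on $Z$ for the rest of the proof. For each $i$, the variables $v_i(t)$ are i.i.d. and uniform on $\mathbb F_Q^2$. This proves the claim about $(Z,A_i)$.

Let $\chi$ be a nontrivial additive character of $\mathbb F_Q$. In one slot, for $(a,b)\in\mathbb F_Q^2$,

$$\mathbb E\big[\chi\big((a,b)\cdot v_2\big)\,\big|\,v_1\big]=\chi\big(b(\zeta-\lambda_3)\big)\,\mathbb I\{a=b\lambda_1\}.$$

These functions of $v_1$ are pairwise orthogonal. For different $b$, average over $\lambda_3$. For equal $b$ and different $a$, the supports are disjoint. Each has squared norm at most $1/Q$, except for $(a,b)=(0,0)$, which gives the constant $1$.

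Products over finitely many slots inherit both properties. Expanding in characters shows that conditional expectation given $v_1$ shrinks the $L^2$ norm of every mean zero function of $v_2$ by a factor $Q^{-1/2}$. Hence real functions of $v_1$ and of $v_2$ have correlation at most $Q^{-1/2}$.

Let $r_c=\Pr\{A_1=c\}$ and $r'_c=\Pr\{A_2=c\}$, so that $\Pr'\{A_1\ne A_2\}=1-\sum_cr_cr'_c$. Then

$$\begin{aligned}
\Pr\{A_1=A_2\}&\le\sum_cr_cr'_c+Q^{-1/2}\sum_c\sqrt{r_c(1-r'_c)\cdot r'_c(1-r_c)}\\
&\le\sum_cr_cr'_c+Q^{-1/2}\Big(1-\sum_cr_cr'_c\Big),
\end{aligned}$$

by the inequality between the geometric and arithmetic means. Take complements and average over $Z$. $\blacksquare$

## Appendix D: Proof of Lemma 3

We work under $\Pr'$, and write $\boldsymbol\xi=(\xi^0,\ldots,\xi^{10})$. We use three properties.

1. *The pairs $(\xi^i,a^i)$, $0\le i\le10$, are exchangeable.* The seeds are i.i.d., so the shuffled list of seeds, the increments and $v_1$ are jointly independent of $g_t$. They determine the action of user 1. The pairs $(\xi^i,a^i)$ thus arise by applying an independent uniform permutation to a list.
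2. *The pairs $(\eta^j,b^j)$, $1\le j\le10$, are exchangeable.* The same argument applies, since the $\eta^j$ are i.i.d.
3. *Given $\boldsymbol\xi$, the arrays $a$ and $b$ are independent, and the law of $b$ depends only on $\eta^1,\ldots,\eta^{10}$.* This holds because the permutations and masks of the two users are independent of each other and of $\boldsymbol\xi$.

Represent the labels by Euclidean vectors at mutual distance $1$, and let $\|\cdot\|$ be the $L^2$ norm. Fix $j$, and put

$$A=a^j_j,\qquad B=b^j,\qquad \bar A=\mathbb E[A\mid\boldsymbol\xi],\qquad \bar B=\mathbb E[B\mid\boldsymbol\xi].$$

By property 3,

$$\delta'\ge\|A-B\|^2=\|A-\bar A\|^2+\|\bar A-\bar B\|^2+\|B-\bar B\|^2.\tag{4}$$

Let $\mathbb E_i$ average over $\xi^i$. Since $\bar B$ does not depend on $\xi^0$,

$$\|\bar A-\mathbb E_0\bar A\|^2\le\|\bar A-\bar B\|^2\le\delta'.$$

By property 1, $\bar A$ is symmetric in the ten seeds other than $\xi^j$. So the same bound holds with $\mathbb E_i$ for every $i\ne j$. Fact 3, applied with $\xi^j$ fixed, gives

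$$\big\|\bar A-\mathbb E[A\mid\xi^j]\big\|^2\le10\,\delta'.\tag{5}$$

By property 3 and the independence of the seeds, $\mathbb E[B\mid\xi^j]=\mathbb E[b^j\mid\eta^j]$. Write this as $H(\eta^j)$. The function $H$ is local, and by property 2 it is the same for all $j$. Jensen's inequality gives

$$\big\|\mathbb E[A\mid\xi^j]-H(\eta^j)\big\|^2\le\delta'.\tag{6}$$

The three differences $A-\bar A$, $\bar A-\mathbb E[A\mid\xi^j]$ and $\mathbb E[A\mid\xi^j]-H(\eta^j)$ are orthogonal. By (4)–(6), $\|A-H(\eta^j)\|^2\le12\delta'$.

Let $f(\eta)$ be a label nearest to $H(\eta)$, with ties broken by a fixed order. Pointwise, $|A-f(\eta^j)|\le2|A-H(\eta^j)|$. Hence $a^j_j\ne f(\phi_j(\xi^j))$ with probability at most $48\delta'$. By property 1, the event $a^0_j\ne f(\phi_j(\xi^0))$ has the same probability. Sum over the ten values of $j$. $\blacksquare$

## Appendix E: Proof of Lemma 4

For $A\in\mathbb F_2[s]$ and $W=\sum_{i,j}W_{ij}s^ir^j\in\mathbb F_2[s,r]$, put

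$$A\langle x\rangle=\sum_iA_ix_i,\qquad W\langle x,y\rangle=\sum_{i,j}W_{ij}x_iy_j .$$

These are exactly the linear and bilinear forms that depend on finitely many coordinates. A nonzero form of either kind equals $1$ with probability at least $1/4$. Also,

$$\begin{aligned}
A\langle x\rangle B\langle y\rangle+C\langle x\rangle y_0&=\big(A(s)B(r)+C(s)\big)\langle x,y\rangle,\\
W\langle Sx,y\rangle+W\langle x,Sy\rangle&=\big((s+r)W\big)\langle x,y\rangle.
\end{aligned}\tag{7}$$

**Part (a).** Let $\ell=\ell(n)$. For each value of $(z_0,\ldots,z_{\ell-1})$, choose a solution of $\mathcal S$ with $\mathrm{val}(R)=n$ and $E=\sum_{i<\ell}z_is^i$.

For a product equation $\mu$, reading $AB=C$, the polynomial $A(s)B(r)+C(s)$ vanishes at $r=s$. It therefore equals $(s+r)W_\mu$ for some polynomial $W_\mu$. Define $f(x,y,z)$ by $u[A]=A\langle x\rangle$ and $w[\mu]=W_\mu\langle x,y\rangle$, using the solution chosen for $z$. Only finitely many solutions are used, so $f$ is local.

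Condition (T1) holds by linearity, and (T2) holds by the equations and (7). Condition (T3) holds because $z_i=1$ on the support of $E$ and $z_i=0$ on the support of $E'$. Condition (T4) holds because $R$ does not depend on $z$. Finally,

$$u_1[O_k]=x_0\cdot\mathbb I\Big\{\sum_{i<\ell}z_i2^i<2^\ell e_k(n)\Big\},\tag{8}$$

and this has mean $e_k(n)/2$.

**Part (b).** Let $\delta_z$ be the failure probability given $z$, so that $\mathbb E\,\delta_z=\delta$. Since $f$ is local, Fact 2 can be applied on a finite group $\mathbb F_2^d$.

*Step 1: decoding.* Fix $z$ and omit it from the notation. By (T1) and averaging, there is a $y^*$ with

$$\Pr\{u(x+x',y^*)\ne u(x,y^*)+u(x',y^*)\}+\Pr\{u(x,y')\ne u(x,y^*)\}\le2\delta_z .$$

By Fact 2, $u(x,y)$ differs from a linear function of $x$ with probability at most $14\delta_z$.

Next, apply Fact 2 to $w(\cdot,y)$ for each $y$. This gives linear maps $L_y$ with $\Pr\{w(x,y)\ne L_y(x)\}\le6\delta_z$. By the last check in (T1),

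$$\Pr\{L_{y+y'}(x)\ne L_y(x)+L_{y'}(x)\}\le19\,\delta_z .$$

Distinct linear maps differ on at least half of their domain. So $L_{y+y'}\ne L_y+L_{y'}$ with probability at most $38\delta_z$. Apply Fact 2 to the map $y\mapsto L_y$. It follows that $w$ differs from a bilinear map with probability at most $(6+228)\delta_z$.

We thus obtain polynomials $A_z$ and $W_{\mu,z}$, one for each unknown and each product equation, such that

$$f_z(x,y)=\big((A_z\langle x\rangle)_A,\ (W_{\mu,z}\langle x,y\rangle)_\mu\big)\quad\text{satisfies}\quad \Pr_{x,y}\{f(x,y,z)\ne f_z(x,y)\}\le250\,\delta_z.\tag{9}$$

*Step 2: the equations hold exactly.* Given $z$, the first two components of each of $\phi_1,\ldots,\phi_9$ are uniform on $\mathbb V^2$. By (9), the function $f_z$ violates (T2) or (T3) with probability at most $(1+9\cdot250)\delta_z=2251\delta_z$. Call $z$ *good* if $2251\delta_z<1/4$. By Markov's inequality, $z$ is not good with probability at most $9004\delta$.

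For $f_z$, each check in (T2) and (T3) says that a linear or bilinear form vanishes at a uniform point. For good $z$, all these forms must therefore be zero.

For a product equation, (7) gives $A_z(s)B_z(r)+C_z(s)=(s+r)W_{\mu,z}$. Setting $r=s$ gives $A_zB_z=C_z$. The other equations follow directly. So the polynomials $A_z$ solve $\mathcal S$, and (3) holds.

From (T3), the forms $E_z\langle x'+x'z\rangle$ and $E'_z\langle x'z\rangle$ vanish for all $x'$. Hence $z_i=1$ on the support of $E_z$, and $z_i=0$ on the support of $E'_z$. By (3), these supports partition $\{0,\ldots,\ell-1\}$, where $\ell=\ell(\mathrm{val}(R_z))$. Therefore $E_z=\sum_{i<\ell}z_is^i$.

*Step 3: the index is nearly constant.* By (T4) and (9), $R_z\langle x\rangle\ne R_{z'}\langle x\rangle$ with probability at most $501\delta$. So $\Pr\{R_z\ne R_{z'}\}\le1002\delta$. Fixing a suitable $z'$ gives a polynomial $R^*$ with $\Pr\{R_z\ne R^*\}\le1002\delta$. Let $n=\mathrm{val}(R^*)$.

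Equation (8) holds for all $k$ whenever $z$ is good, $R_z=R^*$ and $f(x,y,z)=f_z(x,y)$. These conditions fail with probability at most $(9004+1002+250)\delta=10256\delta$. Hence

$$2\,\mathbb E\,u_1[O_k]\ge e_k(n)-20512\,\delta\qquad\text{for all }k.\qquad\blacksquare$$

## Appendix F: Proof of Corollary 1

(a) This is Lemma 1(a) and Theorem 1 with $K=0$.

(b) Given a Turing machine, let $e(n)=0$ if it halts within $n$ steps, and $e(n)=1$ otherwise. Theorem 1 effectively produces a system with $J(\infty)=0$ if the machine halts, and $J(\infty)=1$ if it does not.

(c) By Fact 5 and Theorem 1, there is a system with $J(\infty)=1-\Theta$. Let $\nu_L$ be the least cost of a window-$L$ strategy. This is a computable nonincreasing sequence of rationals with limit $1-\Theta$. By Lemma 1(a), the expected average over the first $t$ slots is at least $\nu_t$. Hence $\nu_{T(\epsilon)}\le1-\Theta+\epsilon$.

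Suppose that $T(1/m)\le b(m)$ for infinitely many $m$. We may take $b$ to be increasing. For such an $m$, put $n=\lfloor\log_2m\rfloor$. Then

$$0\le\nu_{b(2^{n+1})}-(1-\Theta)\le2^{-n}.$$

So the first $n$ digits of $\Theta$ can be computed from $n$ and $O(1)$ further bits. Their complexity is then $O(\log n)$ for infinitely many $n$, which contradicts Fact 5.

For the PAC statement, recall that the costs lie in $[0,M+2]$. The stated guarantee implies that the expected average is at most $J(\infty)+(M+3)\epsilon$.

(d) Run $k$ independent copies of the system in (b), with each user acting in all copies. Charge $1$ if some copy has positive cost, and $0$ otherwise. The product chain is one-dependent. If the machine halts, a finite window strategy has cost zero.

Suppose that it does not halt. For each $L$, consider the game whose questions are the two length-$L$ windows of one copy, and which is won when the cost is zero. Its value is at most $1-1/(M+2)$, and its answer sets do not depend on $L$. Fact 4 gives a computable $k$, independent of $L$, for which the repeated game has value at most $\epsilon$. By Lemma 1(a), $J(\infty)\ge1-\epsilon$. $\blacksquare$

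## Appendix G: Proof of Theorem 2

*Step 1: a rewriting system.* Build a deterministic one-tape machine $\mathsf M'$ whose head moves at every step and which has a distinguished state $q_0$. Started in $q_0$ on any tape, it simulates $\mathsf M$ on blank input. It marks the ends of the segment in use and overwrites each cell on first reaching it, so the old contents have no effect. If $\mathsf M$ halts, then $\mathsf M'$ returns to its starting cell and enters $q_0$. We call this a *round*. Otherwise it never enters $q_0$ again.

A round visits at least as many cells as $\mathsf M$ does. A second round reproduces the configuration left by the first. So, if $\mathsf M$ halts, then $\mathsf M'$ has a periodic run with exactly one step from $q_0$ per period.

A *letter* is a tape symbol tagged with a state of $\mathsf M'$, with $\triangleright$, or with $\triangleleft$. A transition from $(q,a)$ to $(q',a')$ gives one rule on adjacent letters, for each tape symbol $b$:

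$$\begin{aligned}
(q,a)(\triangleleft,b)&\to(\triangleright,a')(q',b)&&\text{for a right move},\\
(\triangleright,b)(q,a)&\to(q',b)(\triangleleft,a')&&\text{for a left move}.
\end{aligned}$$

At most one rule applies to a given pair. The *sign* of a rule is $1\in\mathbb F_2$ if $q=q_0$, and $0$ otherwise.

**Claim.** Suppose that $\mathsf M$ does not halt or visits more than $n$ cells. Then there is a function $\Phi$ from words of length $n$ to $\mathbb F_2$ such that every application of a rule changes $\Phi$ by the sign of that rule.

To prove this, define a *zone* of a word to be a letter tagged with a state, together with the maximal run of $\triangleright$ letters on its left and the maximal run of $\triangleleft$ letters on its right. Zones are disjoint, and each rule acts inside one zone. A zone never begins with $\triangleleft$ or ends with $\triangleright$, so no rule changes which intervals are zones.

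Consider the directed graph of rule applications on zone words of length at most $n$. Each vertex has out-degree at most one. Hence every cycle of the underlying undirected multigraph is a directed cycle, that is, a periodic run of $\mathsf M'$ inside at most $n$ cells. Such a run cannot visit $q_0$, since it would then contain a round. So every cycle has total sign zero, and the signs are the differences of a function on zone words. Let $\Phi$ be the sum of this function over the zones. This proves the claim.

*Step 2: the system.* Let $c(j)$, $j\in\mathbb Z$, be i.i.d. letters with positive rational probabilities. Give one fixed letter $\#$ probability at least $1-\epsilon/2$. Let $m_1(t),m_2(t),\theta(t)$ be independent fair bits, and put

$$Z(t)=\big(c(2t-1),\,c(2t),\,m_1(t),\,m_2(t),\,\theta(t)\big).$$

In slot $t$, the pair of user 1 is $(c(2t-1),c(2t))$, and the pair of user 2 is $(c(2t-2),c(2t-1))$. If the *mark* $m_i(t)$ equals $1$ and a rule applies to its pair, user $i$ observes the rewritten pair. Otherwise it observes the pair unchanged. Let $\sigma_i(t)$ be the sign of the rule used, or $0$ if none is used. User 1 also observes

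$$d(t)=\theta(t)+\theta(t-1)+\sigma_1(t)+\sigma_2(t).$$

This defines $o_1(t)$ and $o_2(t)$. Apply (2) with a prime $Q$ that also satisfies $Q^{-1/2}\le\epsilon/2$. The actions lie in $\mathbb F_2$, and

$$p_0(t)=\mathbb I\{c(2t)=\#\ \text{ and }\ \alpha_1(t)+\alpha_2(t)\ne\theta(t)\}.$$

By Lemma 1(b), for finite $D$ it suffices to consider slot $t=D$ and deterministic rules that know $\omega(0)$. In particular, they know $c(0)$ and $\theta(0)$. With $\sigma=\sum_{\tau=1}^D(\sigma_1(\tau)+\sigma_2(\tau))$, we have

$$\theta(D)=\theta(0)+\sum_{\tau=1}^Dd(\tau)+\sigma.\tag{10}$$

*Step 3: proof of (a).* Take $\Phi$ from the claim with $n=2D+1$. Let $w^1$ be $c(0)$ followed by the $D$ pairs observed by user 1. Let $w^2$ be the $D$ pairs observed by user 2, followed by $\#$.

If $c(2D)=\#$, each $w^i$ arises from $c(0)\cdots c(2D)$ by rewriting disjoint pairs. Hence $\Phi(w^1)+\Phi(w^2)=\sigma$. By (10), the actions

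$$\alpha_1=\theta(0)+\sum_{\tau=1}^Dd(\tau)+\Phi(w^1),\qquad\alpha_2=\Phi(w^2)$$

have cost zero.

*Step 4: proof of (b).* Fix the values of $\lambda_1,\lambda_2,\lambda_3$ in slot $0$. Apply Lemma 2 with $A_1=\alpha_1+\theta(D)$ and $A_2=\alpha_2$ when $c(2D)=\#$, and with $A_1=A_2=0$ otherwise. It shows that the cost is at least $1-\epsilon/2$ times the cost under $\Pr'$.

Under $\Pr'$, condition on $Z(-1)$, $Z(0)$, the masks and $d(1),\ldots,d(D)$. These are independent of the letters $c(1),\ldots,c(2D)$ and of the marks in slots $1,\ldots,D$. By (10),

$$(-1)^{\alpha_1+\alpha_2+\theta(D)}=F_1F_2(-1)^\sigma,$$

where $F_i\in\{\pm1\}$ is a function of the pairs observed by user $i$.

Choose $n$ so that a round fits in $2n-1$ cells. Split the slots $1,\ldots,D$ into consecutive blocks of $n$ slots, with a possibly shorter last block. A block with slots $a+1,\ldots,b$ has *end letters* $c(2a)$ and $c(2b)$. Its *outcome* consists of its interior letters and its marks.

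Condition on all the end letters, which include $c(2D)$. The outcomes of the blocks are then independent. For each block, form a bipartite multigraph with one edge for each outcome. The edge joins the views $V_1,V_2$ of the two users in that block, and it carries the total sign $\sigma_j$ of the block. Condition also on the connected component that contains each block's outcome. The blocks remain independent.

For block $j$, under this conditioning, define

$$\rho_j=\max\big\{\,\big|\mathbb E[G_1(V_1)G_2(V_2)(-1)^{\sigma_j}]\big|\ :\ \mathbb E\,G_1^2=\mathbb E\,G_2^2=1\big\}\le1 ,$$

where $G_1,G_2$ are real functions. This is the operator norm of a matrix. The matrix for all blocks together is the Kronecker product of these matrices, and operator norms multiply under Kronecker products. (A related product property for XOR games appears in [19].) So the conditional mean of $F_1F_2(-1)^\sigma$ is at most $\prod_j\rho_j$ in absolute value.

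Suppose that $\rho_j=1$. Equality in the Cauchy–Schwarz inequality gives functions with $G_1(V_1)=(-1)^{\sigma_j}G_2(V_2)$ on every edge of the component. By connectedness, they vanish nowhere. Every closed walk in the component then has total sign zero.

We now exhibit a closed walk of sign $1$ for a full block whose end letters are both $\#$. Write the periodic run of $\mathsf M'$ as words $w_0\to w_1\to\cdots\to w_0$ on the interior cells. Let $V_i(w)$ be the view of user $i$ when the interior word is $w$ and all marks are zero. That outcome is an edge of sign zero between $V_1(w)$ and $V_2(w)$.

Each step $w_l\to w_{l+1}$ rewrites a pair that belongs to one user in one slot. The outcome with letters $w_l$ and only that mark set is an edge carrying the sign of the step. It joins either $V_1(w_{l+1})$ to $V_2(w_l)$, or $V_1(w_l)$ to $V_2(w_{l+1})$. Together with the edges of sign zero, these edges form a closed walk of sign $1$.

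So this component has norm $\rho<1$. The event that a full block has end letters $\#$ and an outcome in this component has some probability $\beta>0$. Neither $\rho$ nor $\beta$ depends on $D$. The even-numbered full blocks involve disjoint sets of letters and marks, and none of them involves $c(0)$. Averaging over the end letters and the components gives

$$\mathbb E\prod_j\rho_j\le\big(1-\beta(1-\rho)\big)^{\lfloor D/(2n)\rfloor},$$

which is at most $\epsilon/2$ for large $D$. The cost under $\Pr'$ is then at least

$$\tfrac12\Big(\Pr\{c(2D)=\#\}-\mathbb E\prod_j\rho_j\Big)\ge\tfrac12(1-\epsilon).$$

Hence $J(D)\ge\frac12(1-\epsilon/2)(1-\epsilon)\ge\frac12-\epsilon$.

*Step 5: proof of (c).* Flipping all the bits $\theta(\tau)$ preserves the law of $Z$ and leaves $o_1$ and $o_2$ unchanged. So, under $\Pr'$, every finite window strategy has cost $\frac12\Pr\{c(2t)=\#\}$. Lemmas 2 and 1(a) give $J(\infty)\ge\frac12(1-\epsilon/2)^2\ge\frac12-\epsilon$. $\blacksquare$

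## Appendix H: Proof of Theorem 3

The first inclusion holds because a mixture of window-$L$ strategies needs no feedback.

For the second, generate each transition with an independent coin. With probability $\gamma$, draw the new state from $\pi$, and call this a *regeneration*. Otherwise, use the kernel $(P(\omega,\cdot)-\gamma\pi)/(1-\gamma)$.

Fix a policy with delay $D\ge L$ and a slot $t\ge L$. Let $\tau$ be the *earliest* regeneration in $\{t-L+1,\ldots,t\}$, if there is one. Condition on $\tau$, $U$ and $\omega(0{:}\tau-1)$. Since $t-D<\tau$, this fixes $Y_c(t)$. It places no condition on the coins after slot $\tau$. Hence $\omega(\tau{:}t)$ is a stationary segment of the original chain, of length at most $L$. Each action is a function of that user's observations in the segment. So the conditional mean of $\mathbf p(t)$ lies in $\mathcal W_L$.

By convexity, the mean of $\mathbf p(t)$ given that $\tau$ exists also lies in $\mathcal W_L$. The complementary event has probability $(1-\gamma)^L$. Therefore

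$$\mathbb E\,\mathbf p(t)+\Delta(1-\gamma)^L\,\mathbf 1\in\mathcal W_L\qquad\text{for all }t\ge L.$$

Since $\mathcal W_L$ is closed, convex and upward closed, taking time averages and upper limits completes the proof. $\blacksquare$
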